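# Distribution-Dependent Learning Curves Without an Optimal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of finite VCL dimension $d$, Bousquet, Hanneke, Moran, Shafer and Tolstikhin (2023) gave a learner with expected error at most $O(d)/n+Ce^{-\gamma n}$, where only $C$ and $\gamma$ depend on the distribution. Their lower bound matches the linear term up to a constant *gap factor*, and they asked how near to 1 this factor can be brought.

We show that gap factor 1 can fail even if the exponential term is relaxed to $o(1/n)$. There is a class of VC dimension 2 with no asymptotically optimal learner: for every learner, another has a strictly smaller coefficient of $1/n$. For a second class of VC dimension 2, the optimal coefficient is attained, but the remainder is an arbitrarily slow $o(1/n)$. Dimension 2 is the least possible for both.

On countable domains, these are the only obstacles to a fast remainder. This gives a second-order trichotomy for learning curves. Each of its three cases occurs with every sufficiently large real number as the optimal coefficient.

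## 1 Introduction

Does a learning problem always have a best algorithm? For the worst-case expected error studied in PAC learning, one can optimize separately at each sample size. The answer is less clear when the distribution stays fixed and the sample grows. A learner is then judged by the tails of its learning curves, and each tail may begin at a different sample size.

Let $L_n(A,\mathcal D)$ be the expected 0-1 loss of a learner $A$ trained on $n$ examples from $\mathcal D$. Define the *leading constants* of the learner and of a class $\mathcal H$ by

$$\kappa(A,\mathcal H)=\sup_{\mathcal D\text{ realizable}}\ \limsup_{n\to\infty}\, nL_n(A,\mathcal D),\qquad \kappa(\mathcal H)=\inf_A\kappa(A,\mathcal H).$$

Lower bounds on $\kappa(\mathcal H)$ are the strong minimax lower bounds of Antos and Lugosi (1998). The Vapnik–Chervonenkis–Littlestone (VCL) dimension determines the order of magnitude of $\kappa(\mathcal H)$.

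**Theorem 1.1** (Bousquet et al., 2023). *There are universal constants $a_1,a_2>0$ such that the following holds whenever $d=\mathrm{VCL}(\mathcal H)<\infty$. Every learner has a realizable $\mathcal D$ with $L_n\ge a_1d/n$ infinitely often. Some learner satisfies $L_n\le a_2d/n+Ce^{-\gamma n}$ for all realizable $\mathcal D$ and all $n$, with $C,\gamma>0$ depending on $\mathcal D$.*

Those authors report a gap factor $a_2/a_1=800$ and leave open how far it can be reduced. Their upper bound suggests that a learning curve splits into a linear part, determined by the class, and a rapidly vanishing part, determined by the distribution.

This picture can only be tested at the exact coefficient. If $c>\kappa(\mathcal H)$, then some learner has $L_n\le c/n$ for all large $n$, and a term $Ce^{-\gamma n}$ absorbs the other values of $n$. So any slack in the coefficient makes an exponential remainder automatic. In particular, each class with $0<\kappa(\mathcal H)<\infty$ admits every gap factor greater than 1. What remains is the endpoint.

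> **Question 1.2 (Gap Factor One).** Does every class of finite VCL dimension have a learner with $L_n\le\kappa(\mathcal H)/n+Ce^{-\gamma n}$ on every realizable distribution? Failing that, does it have one with $L_n\le\kappa(\mathcal H)/n+o(1/n)$?

For the second part, one might try running better and better learners as $n$ grows. The difficulty is that each guarantee takes effect at a time that depends on the unknown distribution. We show that this difficulty cannot be overcome, so both answers are negative.

### 1.1 Main Results

1. **There may be no optimal learner.** We construct a class of VC dimension 2 with $\kappa(A,\mathcal H)>\kappa(\mathcal H)$ for every learner $A$, including randomized, improper and uncomputable learners (Theorem 3.2).

2. **The remainder may be arbitrarily slow.** Another class of VC dimension 2 has an optimal learner. However, for every learner and every sequence $r_n\to0$, some fixed distribution forces $L_n\ge(\kappa(\mathcal H)+r_n)/n$ infinitely often (Theorem 3.2).

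3. **Otherwise, the remainder is fast.** On a countable domain, every other class of finite VCL dimension is learnable with remainder $O(n^{-3/2}\sqrt{\log n})$. If the sample size is Poisson, the remainder is exponentially small (Theorem 3.1). Classes of VCL dimension at most 1 always fall into this case (Proposition 3.4).

4. **The constants form a continuum.** Every number in $[8/7,7/6]$ is the leading constant of a class of VC dimension 2. Every real number above 56 is a leading constant in each of the three cases (Theorems 3.2 and 3.3).

### 1.2 Consequences for the Fine-Grained Characterization

- **The slack in the upper bound is necessary.** Theorem 1.1 cannot be sharpened to give the same coefficient in both bounds. This remains true if VCL is replaced by any real-valued parameter of the class.

- **Integer dimensions cannot give the exact constant.** No finite list of integer-valued parameters determines $\kappa(\mathcal H)$, even among classes of VC dimension 2.

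- **The exact constant does not determine the remainder.** Classes with the same VC dimension, VCL dimension and leading constant can lie in all three cases.

### 1.3 Related Works

**Universal Learning.** Schuurmans (1997) and Antos and Lugosi (1998) studied learning curves of fixed distributions, and Bousquet et al. (2021) classified their optimal orders of decay. Fine-grained bounds are now also known for empirical risk minimization (Hanneke and Xu, 2024) and for rates that depend only on the marginal (Hanneke, Moran and Thiessen, 2025; Devale, Hanneke and Shaeiri, 2026). These bounds allow multiplicative slack, so they do not address Question 1.2.

**Absence of a Best Algorithm.** The closest analogues we know concern other settings. In agnostic classification, Hanneke and Moran (2026) find optimal rates $e^{-o(n)}$ and $o(n^{-1/2})$, each of which is a family of functions. For squared loss, Høgsgaard, Rebeschini and Wegel (2026) prove a trade-off between uniform and universal guarantees. Our first result has the form of a speed-up theorem in the spirit of Blum (1967), although computation plays no role in it.

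**Sharp Constants.** The one-inclusion algorithm has expected error at most $\mathrm{VC}(\mathcal H)/(n+1)$ (Haussler, Littlestone and Warmuth, 1994). Li, Long and Srinivasan (2001) showed that its constant cannot be improved in the worst case.

**Techniques.** The use of structures that are easy locally and hard globally comes from the construction of non-jumping hypergraph densities by Frankl and Rödl (1984). Our trichotomy combines the Cantor–Bendixson argument with learning by enumeration (Gold, 1967; Benedek and Itai, 1994). The decoys in Lemma 5.11 serve the same purpose as the indifferent trees of Bousquet et al. (2023): they keep other examples from revealing the target branch.

## 2 Preliminaries

**Notation 2.1.** Throughout, the domain $\mathcal X$ is countable. We identify hypotheses with subsets of $\mathcal X$. An example $(x,y)$ is *positive* if $y=1$ and *negative* otherwise. A *measure* means a finite nonnegative measure $\nu$ on examples. Its total mass is $|\nu|$, and its mass on positive examples is $\nu^+$.

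### 2.1 Traditional Learning Theory

**Definition 2.2.** A *learner* assigns to each finite multiset $S$ of examples and each $x\in\mathcal X$ a probability $A(S,x)$ of predicting 1. Its expected loss is

$$L_n(A,\mathcal D)=\mathbb E_{S\sim\mathcal D^n,\,(x,y)\sim\mathcal D}\,|A(S,x)-y|.$$

Every randomized algorithm yields such a function with the same expected loss, by presenting $S$ to it in random order. The learners form a convex set that is compact in the product topology.

**Definition 2.3.** A measure is *consistent* with a class $V$ if some $h\in V$ labels its entire support correctly. A *cylinder* is the set of all hypotheses with prescribed values at finitely many points. A *portion* of $V$ is a nonempty intersection of $V$ with a cylinder.

A distribution is *realizable* for $\mathcal H$ if members of $\mathcal H$ have arbitrarily small loss on it. Equivalently, every finite part of its support is consistent with $\mathcal H$. By compactness, this says that the distribution is consistent with the closure $\overline{\mathcal H}\subseteq\{0,1\}^{\mathcal X}$.

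### 2.2 The VCL Dimension

**Definition 2.4** (Bousquet et al., 2023). An *infinite $d$-VCL tree* has $d$ points at each node and one child for each labeling of those points. A class *shatters* it if the labels along every finite path from the root agree with some member of the class. $\mathrm{VCL}(\mathcal H)$ is the supremum of the $d\ge0$ for which $\mathcal H$ shatters such a tree. It is at most $\mathrm{VC}(\mathcal H)$.

### 2.3 Poisson Samples

**Definition 2.5.** A sample $S\sim\mathrm{Poi}(\nu)$ contains each example $z$ independently $\mathrm{Poi}(\nu(z))$ times. The *risk* of a learner and the *value* of a class are

$$R(A,\nu)=\sum_{x,y}\nu(x,y)\,\mathbb E_{S\sim\mathrm{Poi}(\nu)}|A(S,x)-y|,\qquad v(V)=\min_A\sup_\nu R(A,\nu).$$

The supremum is over finitely supported $\nu$ consistent with $V$.

The risk is affine and continuous in $A$, so the minimum exists. By truncation, a minimizer has risk at most $v(V)$ on all measures consistent with $V$. For a distribution $\mathcal D$, the quantity $R(A,t\mathcal D)/t$ is the expected loss when the sample size is $\mathrm{Poi}(t)$.

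**Lemma 2.6.** *Let $t_n=n-2\sqrt{n\ln n}$. For every learner $A$ there is a learner $A'$ such that $L_n(A',\mathcal D)\le R(A,t_n\mathcal D)/t_n+n^{-2}$ for all $\mathcal D$ and all $n\ge9$.*

*Proof.* Draw $N\sim\mathrm{Poi}(t_n)$. If $N\le n$, run $A$ on a random subsample of size $N$. The Poisson tail bound gives $\Pr[N>n]\le\exp(-(n-t_n)^2/(2n))=n^{-2}$. ∎

## 3 Technical Overview

We begin with the possible behaviors at the optimal coefficient.

**Theorem 3.1.** *Let $\mathcal H$ have finite VCL dimension and a countable domain, and let $\kappa=\kappa(\mathcal H)$. Exactly one of the following holds.*

- ***Type I (fast remainder).*** *Some learner satisfies, for every realizable $\mathcal D$,*
$$L_n\le\frac\kappa n+O\big(n^{-3/2}\sqrt{\log n}\big)+Ce^{-\gamma n}.$$
*Here $C,\gamma>0$ depend on $\mathcal D$, and the hidden constant depends only on $\kappa$. When the sample size is $\mathrm{Poi}(n)$, the bound $\kappa/n+Ce^{-\gamma n}$ is achievable.*

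- ***Type II (arbitrarily slow remainder).*** *Some learner has leading constant $\kappa$. For every learner and every sequence $r_n\to0$, there is a realizable $\mathcal D$ with $L_n\ge(\kappa+r_n)/n$ infinitely often.*

- ***Type III (no optimal learner).*** *Every learner $A$ has $\kappa(A,\mathcal H)>\kappa$.*

*Proof idea.* Try to cover $\overline{\mathcal H}$ by countably many closed classes of value at most $\kappa$. If this succeeds, the sample identifies a suitable class exponentially fast. If it fails, some subclass has value above $\kappa$ in every portion. An adversary can then exceed $\kappa/n$ repeatedly, at sample sizes as large as it likes.

Our main theorem says that the last two types exist.

**Theorem 3.2.** *For every $c\in[8/7,7/6]$ there are classes of types I and II with $\mathrm{VC}=\mathrm{VCL}=2$ and leading constant $c$. For Lebesgue-almost every $c$ in this interval, there is also such a class of type III.*

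These classes are closed, so each hard distribution is labeled by a member of the class.

*Proof idea.* The building blocks are finite systems of points and lines. One positive example does not identify the target line, so the learner must guess. In a random sparse system, the guesses can be coordinated on any small fraction of the lines, but not on all of them. Deleting one line at a time changes the difficulty in tiny steps. This produces a dense set of constants.

A counting argument shows that some steps have a further property. The learner gains a tiny amount by neglecting one line, but it then pays a fixed penalty $\Delta$ if that line is the target.

We arrange such blocks in an infinite tree. While the target avoids the special line, an optimal learner must eventually take the gain. The adversary then moves to the special line, collects $\Delta$, and continues with a block whose gain is smaller. A learner aiming for $c+\eta$ can stop taking gains after finitely many penalties. A learner aiming for $c$ cannot.

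Finally, we treat the other dimensions.

**Theorem 3.3.** *For every real $\kappa>56$ and each of the three types, there is a class of that type with leading constant $\kappa$ and VC dimension less than $2\kappa$.*

**Proposition 3.4.** *Every class on a countable domain with VCL dimension at most 1 is of type I.*

## 4 Proof of the Trichotomy

**Definition 4.1.** A class $\mathcal H$ is *$c$-decomposable* if $\overline{\mathcal H}$ is a countable union of closed classes of value at most $c$.

### 4.1 Upper Bound

**Lemma 4.2.** *If $\mathcal H$ is $c$-decomposable, there is a learner $A$ with the following property. For every realizable $\mathcal D$ there are $C,\gamma>0$ such that $R(A,t\mathcal D)/t\le c/t+Ce^{-\gamma t}$ for all $t>0$. In particular, $\kappa(\mathcal H)\le c$.*

*Proof.* Let $V_1,V_2,\dots$ be the closed classes, and let $A_i$ attain $v(V_i)$. The learner runs $A_i$ for the first $i$ such that the sample is consistent with $V_i$.

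Let $i^*$ be the first index such that $\mathcal D$ is consistent with $V_{i^*}$. By compactness, each earlier $V_i$ is contradicted by finitely many examples from the support of $\mathcal D$. The sample contains all these examples except with probability $Ce^{-\gamma t}$, and then the learner runs $A_{i^*}$. This proves the bound. The last assertion follows from Lemma 2.6. ∎

### 4.2 Lower Bound

#### 4.2.1 Ingredients

**Definition 4.3.** A *challenge* is a finite family $(\nu_i,\beta_i)_{i\in I}$ of finitely supported measures and real *budgets*, such that every learner has $R(A,\nu_i)>\beta_i$ for some $i$.

**Claim 4.4.**

1. *Suppose no learner meets all the budgets in a possibly infinite family of such pairs. Then the family contains a challenge.*
2. *Every challenge has probability weights $\pi_i$ and a margin $\varepsilon>0$ such that $\sum_i\pi_i(R(A,\nu_i)-\beta_i)\ge\varepsilon$ for all $A$.*

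*Proof.* Item 1 follows from compactness of the set of learners. For item 2, the vectors $(R(A,\nu_i)-\beta_i)_{i\in I}$ form a compact convex set disjoint from the nonpositive orthant. A strictly separating hyperplane gives the weights. ∎

An *adversary* for $\mathcal H$ starts with a finitely supported distribution $\nu^{(0)}$. In round $j$ it presents a challenge, which may depend on earlier rounds, and one pair $(\nu^{(j)},\beta^{(j)})$ is selected from it. We require $\nu^{(0)}+\dots+\nu^{(j)}$ to be consistent with $\overline{\mathcal H}$, whichever pairs are selected.

**Lemma 4.5.** *Fix an adversary, a learner $A$, and a sequence $r_n\to0$. There are selections, sample sizes $n_1<n_2<\cdots$, and a single realizable distribution $\mathcal D$ such that*

$$n_jL_{n_j}(A,\mathcal D)>\beta^{(j)}+r_{n_j}\qquad\text{for all }j.$$

*Proof.* Start with $\mathcal D_0=\nu^{(0)}$. In round $j$, let $(\nu_i,\beta_i)_{i\in I}$ be the challenge and $\varepsilon$ its margin. For large $n$, put

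$$\mathcal D^{n,i}=(1-|\nu_i|/n)\,\mathcal D_{j-1}+\nu_i/n.$$

Let $A_n$ be the learner that pads its input to size $n$ with draws from $\mathcal D_{j-1}$ and then runs $A$. On larger inputs it is arbitrary.

A sample of size $n$ from $\mathcal D^{n,i}$ consists of $\mathrm{Bin}(n,|\nu_i|/n)$ draws from the normalization of $\nu_i$, padded in this way. This binomial law converges in total variation to $\mathrm{Poi}(|\nu_i|)$. Hence, uniformly over the finite set $I$,

$$nL_n(A,\mathcal D^{n,i})\ge R(A_n,\nu_i)-o(1).$$

For each $n$, some $i$ has $R(A_n,\nu_i)\ge\beta_i+\varepsilon$. So every sufficiently large $n$ has an $i$ with $nL_n(A,\mathcal D^{n,i})>\beta_i+r_n$. Choose such an $n_j>n_{j-1}$, select the corresponding pair, and set $\mathcal D_j=\mathcal D^{n_j,i}$.

The loss is continuous in total variation. The strict inequality therefore holds on a closed ball of some radius $\zeta_j>0$ around $\mathcal D_j$. Choose each later $n_k$ so large that $\|\mathcal D_k-\mathcal D_{k-1}\|_{\mathrm{TV}}\le2^{-k}\min_{j<k}\zeta_j$.

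The distributions then converge to a $\mathcal D$ that satisfies all the inequalities. Each finite part of its support lies in the support of some $\nu^{(0)}+\dots+\nu^{(j)}$, so $\mathcal D$ is realizable. ∎

#### 4.2.2 Proof of Lower Bound

**Lemma 4.6.** *Suppose every portion of some nonempty $K\subseteq\overline{\mathcal H}$ has value greater than $c$. Then for every learner and every $r_n\to0$, some realizable $\mathcal D$ has $L_n\ge(c+r_n)/n$ infinitely often. Such a $K$ exists whenever $\mathcal H$ is not $c$-decomposable.*

*Proof.* The adversary starts with a point mass consistent with $K$. In each round, the members of $K$ consistent with the history form a portion. By Claim 4.4, there is a challenge whose measures are consistent with this portion and whose budgets all equal $c$. Apply Lemma 4.5.

For the last assertion, obtain $K$ from $\overline{\mathcal H}$ by removing every cylinder $W$ for which $\overline{\mathcal H}\cap W$ is $c$-decomposable. Then $K$ is closed. There are countably many cylinders, so the removed part is a countable union of closed classes of value at most $c$. Thus $K\ne\varnothing$. If a portion $K\cap W$ had value at most $c$, then $W$ would have been removed, a contradiction. ∎

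*Proof of Theorem 3.1.* By Theorem 1.1, $\kappa$ is finite. If $\mathcal H$ is $\kappa$-decomposable, Lemmas 4.2 and 2.6 give type I. Otherwise, Lemma 4.6 gives the lower bound in type II. The class then has type II or III, according to whether some learner attains $\kappa$.

Type III excludes the other two types by definition. Taking $r_n=n^{-1/4}$ shows that type II excludes type I. ∎

## 5 Results for Dimension Two

### 5.1 Finite Gadgets

**Definition 5.1.** A *gadget* is a class $F$ on a finite set, with $\varnothing\in F$. Let $p(\nu)=1-e^{-\nu^+}$ be the probability of seeing a positive example. A learner *has ratio $c$ on $F$* if

$$R(A,\nu)\le c\,p(\nu)\qquad\text{for every $\nu$ consistent with $F$}.$$

We write $\rho(F)$ for the infimum of the achievable ratios. When finite, it is attained, by compactness.

A learner of finite ratio predicts 0 everywhere when it sees no positive example. To see this, take $\nu$ supported on all the negative examples. We may also assume that it repeats the labels it has seen.

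Fix $q=1000$. A *line system* $\mathcal L$ on a finite set $U$ is a family of $q$-element subsets, called *lines*, any two of which share at most one point. Its *line gadget* consists of $\varnothing$, all singletons of $U$, and all lines. We write $\rho(\mathcal L)$ for the ratio of this gadget. Subsystems keep the same set $U$.

**Lemma 5.2.** *If $|\mathcal L|\ge|U|/2$, then $\rho(\mathcal L)>7/6$.*

*Proof.* Let $A$ have ratio $c$. Put $\lambda=0.8$ and $\mu=\lambda/q$. For $f$ in the gadget, let $\nu_f$ give mass $\mu$ to $(x,f(x))$ for each $x\in U$.

Let $S_x$ consist of one copy of $(x,1)$ and, independently for each $y\ne x$, $\mathrm{Poi}(\mu)$ copies of $(y,0)$. Put $a_{xy}=\mathbb E\,A(S_x,y)$. Counting false positives under $\nu_{\{x\}}$ gives

$$\mu^2e^{-\mu}\sum_{y\ne x}a_{xy}\le R(A,\nu_{\{x\}})\le c\mu.\tag{1}$$

Now consider $\nu_\ell$ for a line $\ell$. With probability $e^{-\lambda}$ there is no positive example, and the learner misses mass $\lambda$. For each $x\in\ell$, with probability $\mu e^{-\lambda}$ the positive part of the sample is one copy of $x$. The sample is then distributed as $S_x$ conditioned on having no negative example in $\ell$, an event of probability $e^{\mu-\lambda}$. Summing over ordered pairs,

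$$c(1-e^{-\lambda})\ge R(A,\nu_\ell)\ge\lambda e^{-\lambda}+\sum_{x,y\in\ell,\ x\ne y}\mu^2e^{-\lambda}\big(1-e^{\lambda-\mu}a_{xy}\big).$$

Average this over $\ell$. Each pair lies on at most one line, so by (1) the subtracted terms average at most $c\mu|U|/|\mathcal L|\le2c\mu$. Therefore

$$c\ge\frac{\lambda e^{-\lambda}(1+\lambda-\mu)}{1-e^{-\lambda}+2\mu}>\frac{0.6467}{0.5523}>\frac76.\qquad∎$$

**Lemma 5.3.** *If, for every $j$, any $j$ lines of $\mathcal L$ cover at least $(q-2)j$ points, then $\rho(\mathcal L)\le8/7$.*

*Proof.* By Hall's theorem, each line can be made the *owner* of $q-2$ of its points, with no point owned twice. The learner acts as follows.

- With no positive example, it outputs $\varnothing$.
- With at least two distinct positive points, it outputs the line through them.
- Suppose the positive examples are $m\ge1$ copies of $x$. If $x$ has an owner containing no negative example, it outputs that owner with probability $1/3$ when $m=1$, and with probability 1 when $m\ge2$. Otherwise it outputs $\{x\}$.

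The risk is zero if $\nu^+=0$. So let $\nu$ be consistent with a line or singleton $f$, with $\lambda=\nu^+>0$. Call a point of $f$ *foreign* if $f$ does not own it; singletons own nothing. There are at most two foreign points. Let $\theta_1,\theta_2\ge0$ be their shares of the positive mass, and put $\theta=\theta_1+\theta_2$.

Condition on the sample having $m$ positive examples. Let $M_m$ be the probability of missing a fresh positive example, and let $P_m$ be the expected mass of false positives. Shifting the index in the sum for false negatives gives

$$R(A,\nu)=\sum_{m\ge1}e^{-\lambda}\frac{\lambda^m}{m!}\,g_m,\qquad g_m=mM_{m-1}+P_m.\tag{2}$$

False positives occur only when all positive examples are copies of one foreign point. If its owner carries negative mass $u$, then that owner is unrefuted with probability $e^{-u}$. Guessing it therefore costs at most $ue^{-u}<3/8$. It follows that

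$$\begin{aligned}
g_1&\le1+\theta/8,\\
g_2&\le2\Big(\tfrac23(1-\theta)+\sum_i\theta_i(1-\theta_i)\Big)+\tfrac38\sum_i\theta_i^2\le\tfrac43+\tfrac23\theta-\tfrac{13}{16}\theta^2,\\
g_m&\le\sum_i\Big(m\theta_i^{m-1}(1-\theta_i)+\tfrac38\theta_i^m\Big)\qquad(m\ge3).
\end{aligned}$$

The last sum is at most the probability that some foreign point accounts for at least $m-1$ of $m$ draws. Hence $g_m\le1$ for $m\ge3$. Since $3x-\frac{21}8x^2\le\frac67$ for all $x$, we also have $g_3\le\frac67\theta$.

We need $\sum_{m\ge1}\frac{\lambda^m}{m!}(\frac87-g_m)\ge0$. The terms with $m\ge4$ are nonnegative, so it suffices to show $b_1-\lambda b_2/2+\lambda^2b_3/6\ge0$, where

$$b_1=\tfrac18(\tfrac87-\theta),\qquad b_2=\tfrac4{21}+\tfrac23\theta-\tfrac{13}{16}\theta^2,\qquad b_3=\tfrac67(\tfrac43-\theta).$$

By the AM–GM inequality, this follows from $b_2\le\sqrt{8b_1b_3/3}$. The square root is concave in $\theta\in[0,1]$, with endpoint values $\sqrt{64/147}>0.65$ and $\sqrt{2/147}>0.11$. So it is at least $0.65-0.54\theta$. Finally,

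$$0.65-0.54\theta-b_2\ge0.8125\,\theta^2-1.207\,\theta+0.45>0,$$

because $1.207^2<1.457<4\cdot0.8125\cdot0.45$. ∎

The next claim is the standard random construction of an expander (see Hoory, Linial and Wigderson, 2006).

**Claim 5.4.** *There is $\tau>0$ such that, for all large $N$, some line system on $N$ points has between $N/2$ and $N$ lines, and any $j\le\tau N$ of its lines cover at least $(q-2)j$ points.*

*Proof.* Put $\tau=1/(4e2^qq^2)$. Draw $N$ lists, each of $q$ independent uniform points. Reveal the entries of $j$ fixed lists in order. Each entry repeats an earlier one with conditional probability at most $qj/N$. Thus the probability that some $j\le\tau N$ lists have at least $2j$ repeats is at most

$$\sum_{1\le j\le\tau N}\Big(\frac{eN}j\Big)^j2^{qj}\Big(\frac{qj}N\Big)^{2j}\le\sum_{j\ge1}4^{-j}=\frac13.$$

In expectation, at most $q^2$ lists have a repeated entry, and at most $q^4$ pairs of lists share two distinct points. With probability at least $1/2$, there are at most $2(q^2+q^4)$ such defects. Take an outcome with both properties and delete one list per defect. ∎

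### 5.2 Deleting One Line

**Definition 5.5.** A pair of gadgets $F'\subseteq F$ on the same set is *$(c,\Delta)$-steep* if $\rho(F')\le c$, and every learner of ratio $c$ on $F'$ has

$$R(A,\nu)>c\,p(\nu)+\Delta$$

for some $\nu$ consistent with $F$.

**Lemma 5.6.** *For every $\varepsilon>0$ there is $\Delta(\varepsilon)>0$ with the following property. Let $\mathcal M$ be a system of $j\ge1$ lines, and suppose $\rho(\mathcal M-\ell)\le c\le7/6$ for every $\ell\in\mathcal M$. Then:*

1. *$\rho(\mathcal M)\le c+cq/j$.*
2. *If $\rho(\mathcal M)>c+\varepsilon/j$, then for some $\ell$ the gadgets of $\mathcal M-\ell$ and $\mathcal M$ form a $(c,\Delta(\varepsilon))$-steep pair.*

*Proof.* Let $A_\ell$ have ratio $c$ on $\mathcal M-\ell$. Modify it to repeat observed labels, and to output the line of $\mathcal M$ through any two distinct observed positive points. On measures consistent with the gadget of $\mathcal M$, this only removes errors.

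Let $\nu$ be consistent with the missing line $\ell$. For $x\in\ell$, obtain $\nu_x$ by deleting all positive mass except that at $x$. This measure is consistent with $\{x\}$.

The false-negative risk at $x$ under $\nu$ is at most $\nu(x,1)e^{-\nu(x,1)}$, which is exactly the false-negative risk under $\nu_x$. False positives under $\nu$ arise only from samples with exactly one distinct positive point $x$. Each such sample is at least as likely under $\nu_x$. Hence

$$R(A_\ell,\nu)\le\sum_{x\in\ell}R(A_\ell,\nu_x)\le c\sum_{x\in\ell}p(\nu_x)\le c\min\{q\,p(\nu),\ \nu^+\}.\tag{3}$$

Now average the $j$ learners $A_\ell$. Any given target is missing from the gadget of at most one of them. This proves item 1.

For item 2, choose $\lambda_0>0$ such that $\frac76\big(\frac{\lambda}{1-e^{-\lambda}}-1\big)\le\varepsilon$ for $0<\lambda\le\lambda_0$. Put $\Delta(\varepsilon)=\varepsilon(1-e^{-\lambda_0})$.

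Suppose no pair is steep. Then we can choose each $A_\ell$ so that also $R(A_\ell,\nu)\le c\,p(\nu)+\Delta(\varepsilon)$ for all $\nu$ consistent with $\ell$. This gives $R(A_\ell,\nu)\le(c+\varepsilon)p(\nu)$ when $\nu^+\ge\lambda_0$, and (3) gives the same bound when $\nu^+<\lambda_0$. Averaging yields $\rho(\mathcal M)\le c+\varepsilon/j$. ∎

**Lemma 5.7.** *Line gadgets with the following properties exist, each containing at least one line.*

1. *For every $c\in[8/7,7/6]$ and $\eta>0$, there is one with $c-\eta<\rho\le c$ and one with $c<\rho<c+\eta$.*
2. *For almost every $c\in[8/7,7/6]$ there is $\Delta>0$ such that, for every $\eta>0$, some $(c,\Delta)$-steep pair $F'\subseteq F$ has $\rho(F)\le c+\eta$.*

In item 2, it is essential that $\Delta$ does not depend on $\eta$.

*Proof.* Take the system of Claim 5.4. Let $\phi_N(j)$ be the largest value of $\rho$ among its subsystems with $j$ lines. Given $c$, let $j$ be least with $\phi_N(j)>c$. This index exists by Lemma 5.2, and $j>\tau N$ by Lemma 5.3. Item 1 of Lemma 5.6 gives

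$$\phi_N(j-1)\le c<\phi_N(j)\le\Big(1+\frac q{\tau N}\Big)\phi_N(j-1).\tag{4}$$

Taking $N$ large proves item 1.

For item 2, consider the exceptional set

$$B_{N,\varepsilon}=\bigcup_{i>\tau N}\big[\phi_N(i)-\varepsilon/i,\ \phi_N(i)\big).$$

It consists of at most $N$ intervals, so its Lebesgue measure is at most $\varepsilon/\tau$. If $c\notin B_{N,\varepsilon}$, then $\phi_N(j)>c+\varepsilon/j$. Apply Lemma 5.6 to a subsystem attaining $\phi_N(j)$. We obtain a $(c,\Delta(\varepsilon))$-steep pair, and (4) shows that $\rho(F)\le c+cq/(\tau N)$.

By Fatou's lemma, the numbers lying in $B_{N,\varepsilon}$ for all large $N$ form a set of measure at most $\varepsilon/\tau$. Intersect these sets over $\varepsilon=1,\frac12,\frac13,\dots$ to get a null set. Every $c$ outside it has a fixed $\varepsilon$ such that $c\notin B_{N,\varepsilon}$ for infinitely many $N$. Take $\Delta=\Delta(\varepsilon)$. ∎

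### 5.3 Upper Bound for Gadget Trees

**Definition 5.8.** In a *gadget tree*, each node $w$ carries a gadget $F_w$ on its own set $U_w$, and has one child $wf$ for each $f\in F_w$. The domain is the disjoint union of the sets $U_w$. Each infinite branch from the root defines a hypothesis. It equals $f$ on $U_w$ if the branch passes from $w$ to $wf$, and it is zero at all nodes off the branch.

Let $\mathcal H$ be the class of these hypotheses, and let $\mathcal H_w$ consist of those whose branch passes through $w$.

The tree is finitely branching, so $\mathcal H$ and each $\mathcal H_w$ are compact, hence closed. Every portion of $\mathcal H$ contains $\mathcal H_w$ for some $w$ at each sufficiently large depth.

**Claim 5.9.** *If every node carries a line gadget with at least one line, then $\mathrm{VC}(\mathcal H)=\mathrm{VCL}(\mathcal H)=2$.*

*Proof.* A shattered set can be labeled entirely positive, so its nodes lie on one branch. A positive label at a node determines all labels at its proper ancestors. Thus a shattered set lies within one $U_w$. Shattering three points there would require two lines with two common points, so $\mathrm{VC}\le2$.

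Conversely, each $F_w$ shatters two points of a line. For each labeling, continue at a child that realizes it. This builds a shattered infinite 2-VCL tree. ∎

**Lemma 5.10.** *Let $V\subseteq\mathcal H_w$. For each node $w'$ in the subtree rooted at $w$, let $A_{w'}$ have finite ratio on a gadget containing all restrictions of members of $V$ to $U_{w'}$. There is a learner $A$ with the following property.*

*Let $\nu$ be consistent with a member of $V$ whose branch continues $w=w_0,w_1,\dots$, and let $\nu_k$ be its restriction to $U_{w_k}$. Then*

$$R(A,\nu)=\sum_{k\ge0}R(A_{w_k},\nu_k)\prod_{l>k}\big(1-p(\nu_l)\big).\tag{5}$$

*For any $c$, the terms whose learners have ratio $c$ sum to at most $c$.*

*Proof.* All labels outside the subtree are known. If the subtree has no positive example, predict 0 throughout it. Otherwise, let $w'$ be the deepest node with a positive example. This node determines the labels at its proper ancestors. Predict those labels, run $A_{w'}$ on the examples in $U_{w'}$, and predict 0 in the rest of the subtree.

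Errors on $U_{w_k}$ occur only when no deeper positive example is seen. On that event, the prediction agrees with $A_{w_k}$, since that learner also predicts 0 without positive examples. Independence gives (5).

The numbers $p(\nu_k)\prod_{l>k}(1-p(\nu_l))$ are probabilities of disjoint events. This gives the last assertion. ∎

### 5.4 Lower Bound for Gadget Trees

The next lemma removes the factor $p(\nu)$ from the budgets by stacking many copies of a gadget. It preserves the full penalty $\Delta$.

**Lemma 5.11.** *Let $F'\subseteq F$ be gadgets on the same set, and let $c,\Delta>0$ satisfy $\rho(F)\le c+\Delta/2$. Suppose no learner has both $R\le c\,p$ on $F'$ and $R\le c\,p+\Delta$ on $F$. Then there are $T\ge1$ and $\delta>0$ as follows.*

*Let $w$ be a node such that all nodes $wf_1\cdots f_k$, with $0\le k<T$ and $f_1,\dots,f_k\in F'$, carry copies of $F$. There is a challenge in which each pair $(\nu,\beta)$ has a destination node $w'$, and every member of $\mathcal H_{w'}$ is consistent with $\nu$. Each pair is of one of two kinds:*

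- *A **stay** has $\beta=c+\delta$ and $w'=wf_1\cdots f_T$, with all $f_i\in F'$.*
- *An **exit** has $\beta=c+\Delta$ and $w'=wf_1\cdots f_k$, with $1\le k\le T$, $f_1,\dots,f_{k-1}\in F'$ and $f_k\notin F'$.*

*Proof.* **One level.** By Claim 4.4, there are finitely many measures $\nu_i$, consistent with hypotheses $f_i\in F$, together with weights $\pi_i\ge0$ and $\varepsilon>0$, such that

$$\sum_i\pi_iR(A,\nu_i)\ge cP+\Delta u+\varepsilon\qquad\text{for all }A.$$

Here $P=\sum_i\pi_ip(\nu_i)$ and $u=\sum_{i:f_i\notin F'}\pi_i$.

Applying this to a learner of ratio $c+\Delta/2$ on $F$ gives $P>2u$. The indices with $f_i\notin F'$ contribute at most $u$ to $P$, so the other indices have positive total weight. Rescale the weights and $\varepsilon$ to make that total 1. Then

$$s:=\sum_i\pi_ie^{-\nu_i^+}=1+u-P\in(0,1),$$

and the inequality becomes

$$\sum_i\pi_iR(A,\nu_i)\ge b:=c(1-s)+(c+\Delta)u+\varepsilon.\tag{6}$$

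**Many levels.** We define finite weighted families $\Pi_k$ of measures on the first $k$ levels of the subtree formed by steps in $F'$. They will satisfy

$$\sum_{\nu\in\Pi_k}\mathrm{weight}(\nu)\,e^{-\nu^+}=s^k.\tag{7}$$

The family $\Pi_0$ consists of the zero measure. It has weight 1 and is a stay whose destination is the root.

Given $\Pi_k$, draw a *decoy* by choosing $\nu\in\Pi_k$ with probability $\mathrm{weight}(\nu)e^{-\nu^+}/s^k$ and deleting its positive mass. A member of $\Pi_{k+1}$ puts some $\nu_i$ at the root and is completed as follows.

- If $f_i\in F'$, put a member of $\Pi_k$ in the subtree of child $f_i$, and inherit its kind and destination. Put independent decoys in the subtrees of the other children in $F'$. The weight is $\pi_i$ times the weight of that member, times the probabilities of the decoys.
- If $f_i\notin F'$, put independent decoys in the subtrees of all children in $F'$. This is an exit whose destination is child $f_i$. Its weight is $\pi_is^k$ times the probabilities of the decoys.

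In both cases, index $i$ contributes $\pi_ie^{-\nu_i^+}s^k$ to the left side of (7) for $\Pi_{k+1}$. So (7) holds by induction. Decoys are negative and lie off the branch, so the required consistency holds. The stays in $\Pi_k$ have total weight 1. The exits have total weight $u\sigma_k$, where $\sigma_k=\sum_{l=0}^{k-1}s^l$.

**The risk.** Let $B_k$ be the minimum, over learners, of the weighted sum of risks on $\Pi_k$. We claim that $B_{k+1}\ge B_k+s^kb$.

First count errors below the root. Fix $i$ with $f_i\in F'$. The examples outside the subtree of child $f_i$ are independent of the member of $\Pi_k$ placed there, and of its sample. A learner for $\Pi_k$ could therefore generate them itself. Errors in this subtree contribute at least $\pi_iB_k$, and summing over these $i$ gives $B_k$.

Next count errors at the root, on the event that no positive example appears below it. Let $\Lambda$ be the law of the sample obtained from independent decoys under all children in $F'$. For either kind of index $i$, the weighted law of the lower sample on this event is exactly $\pi_is^k\Lambda$.

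Since $\Lambda$ does not depend on $i$, we can define a single learner $A'(S,x)=\mathbb E_{S'\sim\Lambda}A(S\cup S',x)$ at the root. These errors contribute $s^k\sum_i\pi_iR(A',\nu_i)$, which is at least $s^kb$ by (6). This proves the claim.

Consequently,

$$B_T\ge\sigma_Tb=c(1-s^T)+(c+\Delta)u\sigma_T+\varepsilon\sigma_T.$$

Put $\delta=\varepsilon/2$ and choose $T\ge1$ with $cs^T<\delta$. Then $B_T>(c+\delta)+(c+\Delta)u\sigma_T$, which is the weighted sum of the budgets. So $\Pi_T$ is a challenge. ∎

**Corollary 5.12.** *If $0<c<\rho(F)<\infty$, there is $T$ such that $v(\mathcal H_w)>c$ whenever the first $T$ levels of the subtree rooted at $w$ carry $F$.*

*Proof.* Apply Lemma 5.11 with $F'=F$ and $\Delta=2\rho(F)$. ∎

### 5.5 Proof of Theorem 3.2

Each class below comes from a tree of line gadgets. By Claim 5.9, it has $\mathrm{VC}=\mathrm{VCL}=2$.

**Type I.** By Lemma 5.7, choose gadgets $F_i$ with $c-1/i<\rho(F_i)\le c$. Divide the levels of the tree into consecutive finite blocks, and put $F_i$ at every node in block $i$. Make this block long enough for Corollary 5.12 to apply with the constant $c-1/i$.

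Every portion contains $\mathcal H_w$ for some $w$ at the top of each sufficiently late block. So every portion has value at least $c$. Lemma 5.10 gives $v(\mathcal H)\le c$. Thus *every portion has value exactly $c$*. Lemma 4.6, applied to all constants below $c$, gives $\kappa(\mathcal H)\ge c$. Lemmas 4.2 and 2.6 then give equality and type I.

**Type II.** Use the same construction with $c<\rho(F_i)<c+1/i$, applying Corollary 5.12 with the constant $c$. Every portion now has value greater than $c$. Lemma 4.6 gives the arbitrarily slow lower bound.

For the upper bound, apply Lemma 5.10 with a learner of optimal ratio at each node, and take $\nu=t\mathcal D$. These learners repeat observed labels. The term of (5) from any fixed level is therefore at most a finite sum $\sum_z t\mathcal D(z)e^{-t\mathcal D(z)}$, which tends to 0 as $t\to\infty$. The terms from blocks $i,i+1,\dots$ sum to at most $c+1/i$.

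Hence $\limsup_tR(A,t\mathcal D)\le c$ for every realizable $\mathcal D$. By Lemma 2.6, a single learner attains the leading constant $c$.

**Type III.** Take $c$ and $\Delta$ as in item 2 of Lemma 5.7. Choose $(c,\Delta)$-steep pairs $F_i'\subseteq F_i$ with

$$\rho(F_i)\le c+\min\{1/i,\ \Delta/2\}.$$

Assign each node a *phase*, beginning with phase 1 at the root. A node of phase $i$ carries $F_i$. Its children in $F_i'$ have phase $i$, and its other children have phase $i+1$.

*Upper bound.* Fix $i$. If $w$ has phase at least $i$, then $v(\mathcal H_w)\le c+1/i$ by Lemma 5.10. For any node $w$, say of phase $j$, consider the branches through $w$ that never change phase afterwards. They form a closed class. This class has value at most $c$, by Lemma 5.10 and $\rho(F_j')\le c$.

Every branch either reaches phase $i$ or eventually stops changing phase. So these countably many classes cover $\mathcal H$, and $\mathcal H$ is $(c+1/i)$-decomposable. Since $i$ is arbitrary, Lemma 4.2 gives $\kappa(\mathcal H)\le c$.

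*Lower bound.* Let $\delta_i>0$ be given by Lemma 5.11 for the pair $F_i'\subseteq F_i$. The adversary maintains a node $w$ such that every member of $\mathcal H_w$ is consistent with the history. It starts with a point mass on a negative example at the root, and with $w$ equal to the child $\varnothing$.

At a node of phase $i$, it presents the challenge of Lemma 5.11 and moves to the destination of the selected pair. A stay has budget $c+\delta_i$ and preserves the phase. An exit has budget $c+\Delta$ and increases the phase.

Given any learner $A$, apply Lemma 4.5 with $r_n=0$. If infinitely many exits are selected, the resulting distribution satisfies

$$\limsup_n nL_n(A,\mathcal D)\ge c+\Delta.$$

Otherwise, the phase is eventually some fixed $i$, and

$$\limsup_n nL_n(A,\mathcal D)\ge c+\delta_i.$$

In both cases, $\kappa(A,\mathcal H)>c$. Therefore $\kappa(\mathcal H)=c$, and no learner attains it. ∎

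## 6 Results for Other Dimensions

### 6.1 Proof of Theorem 3.3

For classes on disjoint domains, let $V\oplus W=\{h\cup g:h\in V,\ g\in W\}$. Running two learners separately adds their risks.

Challenges add as well. Given challenges $(\nu_i,\beta_i)$ and $(\nu_j',\beta_j')$ on the two domains, the pairs $(\nu_i+\nu_j',\beta_i+\beta_j')$ form a challenge. To see this, choose $i$ and $j$ independently with the weights of Claim 4.4. On either domain, the sample from the other domain is independent randomness. So the average risk on each domain exceeds its average budget.

It follows that $v(V\oplus W)=v(V)+v(W)$. Also, VC dimensions add, and the portions of a sum are the sums of portions.

The intervals $(8m/7,7m/6)$, for $m\ge49$, cover $(56,\infty)$. Choose one containing $\kappa$. Choose $c$ close to $\kappa/m$ for which item 2 of Lemma 5.7 holds, and put $b=\kappa-c$. If $c$ is close enough, both $c$ and $b/(m-1)$ lie in $[8/7,7/6]$.

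Let $G$ be the sum of $m-1$ copies of our type I class with constant $b/(m-1)$. Every portion of $G$ has value $b$. Let $\mathcal H$ be one of the three classes from Section 5.5 with constant $c$. The class $\mathcal H\oplus G$ has VC dimension $2m<2\kappa$. We check that it has constant $\kappa$ and the same type as $\mathcal H$.

- **Type I.** Every portion has value $\kappa$, so the earlier argument applies.

- **Type II.** Every portion has value greater than $\kappa$, and running the two learners separately gives $\limsup_tR(A,t\mathcal D)\le\kappa$. Apply Lemmas 4.6 and 2.6.

- **Type III.** The sum is $(\kappa+1/i)$-decomposable for every $i$. In phase $i$, the adversary adds to its challenge one for the current portion of $G$, with all budgets equal to $b-\min\{\delta_i,\Delta\}/2$. Stays then have budget at least $\kappa+\delta_i/2$, and exits have budget at least $\kappa+\Delta/2$. As before, every learner has leading constant greater than $\kappa$. ∎

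### 6.2 Proof of Proposition 3.4

We use two known results. First, every class of VC dimension $d$ has a learner with $L_n\le d/(n+1)$ on all realizable distributions (Haussler, Littlestone and Warmuth, 1994). Averaging over a Poisson sample size gives $v(V)\le\mathrm{VC}(V)$.

Second, a class of infinite Littlestone dimension, such as one that shatters an infinite 1-VCL tree, contains arbitrarily many thresholds. That is, for every $M$ there are $M$ ordered points on which it realizes every initial segment. This is due to Shelah and Hodges; see Alon et al. (2019).

Let $d=\mathrm{VCL}(\mathcal H)\le1$. Then $\mathcal H$ is $d$-decomposable. Otherwise, every portion of the set $K$ in Lemma 4.6 would shatter $d+1$ points, and recursion would give a shattered infinite $(d+1)$-VCL tree. By Lemmas 4.2 and 2.6, it remains to show $\kappa(\mathcal H)\ge1$ when $d=1$.

In that case $\overline{\mathcal H}$ is uncountable. Any countable cover by closed classes has an uncountable member $V$. This member contains a perfect set, so it shatters an infinite 1-VCL tree. We show that $v(V)\ge1$. Then $\mathcal H$ is not $c$-decomposable for any $c<1$, and Lemma 4.6 completes the proof.

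Fix a learner, numbers $t,\varepsilon>0$, and integers $J,m$. Take a sufficiently long sequence of threshold points for $V$. For $k\le J$, color each set $y_1<\dots<y_k$ by a vector $(a_1,\dots,a_k)$. Here $a_i$ is the prediction at $y_i$, rounded down to a multiple of $\varepsilon$, when the sample labels $y_1,\dots,y_{i-1}$ positive and $y_{i+1},\dots,y_k$ negative. Ramsey's theorem gives $m$ points on which the color depends only on $k$.

Give each of these points mass $t/m$, and label them by a uniformly random initial segment. By the index shift used in (2), the risk equals the expected number of leave-one-out errors in the Poisson sample.

Condition on the sample having size $k\le J$. As $m\to\infty$, its points are distinct with probability tending to 1, and the number of positives becomes uniform on $\{0,\dots,k\}$. The error at $y_i$ is at least $a_i$ when there are $i-1$ positives, and at least $1-a_i-\varepsilon$ when there are $i$. Therefore

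$$v(V)\ge(1-\varepsilon)\sum_{k\le J}e^{-t}\frac{t^k}{k!}\cdot\frac k{k+1}.$$

Let $J\to\infty$, then $\varepsilon\to0$ and $t\to\infty$. ∎

## 7 Directions for Future Work

Our type III classes come from a random construction and a measure argument. It would be interesting to find an explicit or geometric example. We also do not know whether, in dimension 2, type III occurs at every point of $[8/7,7/6]$, or exactly which numbers below 56 are leading constants.

The trichotomy is proved for countable domains. Extending it to general measurable classes would require measurable choices of the minimax learners. For type I classes with a fixed sample size, we have not determined the best general bound on the remainder.

Finally, the marginals of our hard distributions depend on the learner. Bousquet et al. (2023) showed that a single marginal suffices for lower bounds up to a constant factor. Can a class fail to have an optimal learner even when the marginal is known in advance?
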